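# Reconstructing $k$-chain functions with an arbitrary gate

Claude

*Autonomous unpublished manuscript*

**Abstract.** A $k$-chain function feeds $k$ disjoint chains of regulators, taken from $N$ genes, into a boolean gate. An experiment of order $q$ perturbs $q$ genes and reveals the value of the function without noise. How many experiments determine the function? For AND and OR gates, Gat-Viks, Karp, Shamir, and Sharan gave the bounds $O(N^k)$ and $\Omega(\binom Nk/k)$ for experiments of order at most $k+1$. We allow an arbitrary unknown gate and show that the deterministic optimum is $\sum_{i\le k}\binom Ni$, up to an additive term $k\binom N2$. We then assume that there are at most $n$ regulators and allow any order up to $q>k$. For fixed $k\ge2$, $n\ge k$, and $q$, we find the exact leading constant. For fixed $k$ and all $n,q>k$, the randomized optimum is $\Theta((n+N/q)^k+nN/q+n\log N)$. We also determine the deterministic optimum up to a constant factor when $n+N/q\ge N^\varepsilon$ for a fixed $\varepsilon>0$.

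**Key words.** network reconstruction, experimental design, membership queries, cover-free families

## 1. Introduction

We consider the task of identifying the boolean function that regulates a target gene. There are $N$ candidate regulators, each with a known wild-type state. An *experiment* flips the states of some of them and reports the state of the target, and its *order* is the number of flipped genes. Experiments are expensive and high orders are hard to achieve, so one wants to know the best trade-off between number and order.

For unrestricted functions the number of experiments is exponential in $N$ [2]. Gat-Viks and Shamir [9] proposed the smaller class of *chain functions*, which describe a signal passing through a sequence of activators and repressors. Gat-Viks, Karp, Shamir, and Sharan [8] modeled converging pathways by *$k$-chain functions*, in which $k$ chains enter one gate. Their main theorem [8, Theorem 15] concerns AND and OR gates. For $k\ge2$ it shows that $O(N^k)$ experiments of order at most $k+1$ suffice and that $\Omega(\binom Nk/k)$ are needed. These expressions have the same exponent but differ by a factor of at least $k\cdot k!$. Other gates are not treated in [8], and higher orders are studied there only for a single chain. We know of no later improvement of the theorem.

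Related problems have been studied in learning theory. Read-once formulas can be learned over AND, OR, and NOT [3], and over arbitrary gates of bounded fan-in [6]. These algorithms use equivalence queries, and their experiments have unbounded order. Damaschke [7] learns any function of $n$ out of $N$ variables with $O(n2^n\log N)$ experiments of unbounded order, by combining universal sets with binary search; see also [5]. In our setting universal sets are replaced by cover-free families with small members. For $k=1$ such families were studied by Inan, Kairouz, and Özgür [10]. Lower bounds for general $k$, without a size restriction, were given by Abdi and Bshouty [1].

In this paper the gate is arbitrary and unknown. We show that two rounds of experiments of order at most $k+1$, and
$$\sum_{i=0}^k\binom Ni+k\binom N2$$
experiments in all, suffice. Every deterministic scheme needs $\sum_{i\le k}\binom Ni$ experiments, whatever their order. For fixed $k\ge3$ the optimum is therefore $(1+o(1))\binom Nk$, and we show that it remains so when the gate is known to be AND or OR.

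We next suppose that there are at most $n$ regulators and that orders up to $q>k$ are allowed. For fixed $k\ge2$, $n\ge k$, and $q$, the deterministic optimum is
$$(1+o(1))\min\Big\{1,\frac{n-k+1}{\binom qk}\Big\}\binom Nk .$$
Now fix only $k$, let $n>k$, and put $M=n+N/q$. The randomized optimum is $\Theta(M^k+nN/q+n\log N)$. If $M\ge N^\varepsilon$ for a fixed $\varepsilon>0$, the deterministic optimum is obtained by replacing $M^k$ with $\min\{N^k,nM^k\}$. For smaller $M$ our explicit deterministic bounds are within a factor $O(\log N)$ of each other. As in [8], experiments are noiseless and the target is studied in isolation. We count experiments only and do not optimize computation time.

Section 2 gives the definitions. Section 3 treats experiments of order $k+1$. Section 4 shows how to find the regulators, and section 5 derives the bounds for general $n$ and $q$. Section 6 illustrates the two-round scheme on galactose regulation in yeast.

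## 2. Chain functions

Let $V$ be the set of $N$ genes. We identify an experiment with the set $X\subseteq V$ of perturbed genes, and we count the wild type $X=\emptyset$ as an experiment. We write $X+v$ and $X-v$ for adding and deleting a gene.

**Chains and gates.** A *chain* is a possibly empty sequence of distinct genes, each with a *type* in $\{0,1\}$. A gene is *ahead of* the later genes of its chain. The value $c(X)$ of the chain is the type of its first gene that belongs to $X$, and is $0$ if there is none. A *$k$-chain function* is a function
$$f(X)=G(c_1(X),\dots,c_k(X)),$$
where the $k$ chains are disjoint and the *gate* $G:\{0,1\}^k\to\{0,1\}$ is arbitrary.

This is the model of [8], with each chain listed starting from the target. There, all regulators of a chain except possibly the farthest are expressed in wild type. By [8, Proposition 1], the output of a chain is then decided by the perturbed regulator closest to the target. Type 1 means that this regulator changes the wild-type output of the chain, and the wild-type outputs are absorbed into $G$. Conversely, every type sequence ending in 1 arises, with either wild-type output, even if all wild-type states are 1.

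A function may have several representations by chains and a gate. To *reconstruct* $f$ is to determine $f(X)$ for all $X$. A representation is *reduced* if every nonempty chain ends in a gene of type 1 and $G$ depends on exactly the nonempty chains. Any representation can be reduced: delete trailing genes of type 0, substitute 0 for the empty chains, and empty the chains that the gate then ignores. We say that $f$ has *at most $n$ regulators* if some representation uses at most $n$ genes.

**Sensitivity.** A gene $v\in X$ is *sensitive at* $X$ if $f(X)\ne f(X-v)$. We often use the following immediate fact, which holds in every representation. If $v$ is sensitive at $X$, then $v$ lies in some chain $i$, no gene of $X$ is ahead of $v$, and flipping input $i$ changes the value of $G$ at $(c_1(X),\dots,c_k(X))$.

**Hard instances.** For disjoint $K,S\subseteq V$ with $|K|\le k$, let $p_{K,S}(X)=1$ iff $K\subseteq X$ and $X\cap S=\emptyset$. This is a $k$-chain function. Indeed, give each gene of $K$ type 1 and a chain of its own, put the genes of $S$ ahead of one of them with type 0, and take the AND of these chains. If $K=\emptyset$, negate a single chain consisting of $S$ with type 1.

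Let $\mathcal A$ be the class of ANDs of exactly $k$ nonempty chains, each ending in type 1. It contains $p_{K,S}$ whenever $|K|=k$. Lower bounds for $\mathcal A$ apply to a known AND gate in the sense of [8]. By complementing the output, they also apply to a known OR gate.

## 3. Reconstruction using experiments of order $k+1$

The *table* of $f$ is the list of its values on the sets of size at most $k$. In this section we show that the table points to at most $k\binom N2$ further experiments that determine $f$.

### 3.1. Transversals and bases

A set $Y$ *unlocks* a gene $v\notin Y$ if $v$ is sensitive at $Y+v$ but not at $S+v$ for any proper subset $S$ of $Y$. A *base* is a $k$-set $B$ such that $B-v$ unlocks $v$ for some $v\in B$. These notions depend only on the function, and the bases can be read from the table.

Now fix a representation. A *transversal* is a $k$-set consisting of one gene of type 1 from each chain. On the subsets of a transversal, $f$ is a copy of the gate. Chain $i$ is *deep* if flipping input $i$ changes the gate exactly when all the other inputs are 1.

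Suppose that chain $i$ is deep, and let $Y$ be a transversal whose gene in chain $i$ is $b$. The definitions give the following.

- The set $Y-b$ unlocks $b$. In particular, $Y$ is a base.
- If $a$ has type 0 and is ahead of $b$, then $Y$ unlocks $a$.

**Lemma 1.** *Suppose that $Y$ unlocks $v$.*

(a) *The genes of $Y$ have type 1 and lie in distinct chains. Each is sensitive at $Y$ or at $Y+v$.*

(b) *If $|Y|\ge k$, then $Y$ is a transversal. Moreover, $v$ has type 0, lies in a deep chain, and is ahead of the gene of $Y$ in that chain.*

*Proof.* Let $y\in Y$. Since $f(Y+v)\ne f(Y)$ and $f(Y-y+v)=f(Y-y)$, the gene $y$ is sensitive at $Y$ or at $Y+v$. So $y$ lies in a chain, and no gene of $Y$ is ahead of it. Hence the genes of $Y$ lie in distinct chains. If $y$ had type 0, it could be sensitive only at $Y+v$, and only by being ahead of $v$. This is impossible because $v$ is sensitive at $Y+v$. This proves (a).

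If $|Y|\ge k$, then $Y$ is a transversal by (a). As $v$ is sensitive at $Y+v$, it has type 0 and is ahead of some $b\in Y$, say in chain $i$. For $S\subseteq Y-b$, the gene $v$ is sensitive at $S+b+v$ iff flipping input $i$ changes the gate when the other inputs are given by $S$. This happens only for $S=Y-b$, so chain $i$ is deep. ∎

**Lemma 2.** *If chain $i$ is deep, then every base contains a gene of type 1 from each chain other than $i$.*

*Proof.* Let $B$ be a base in which $B-v$ unlocks $v$. By Lemma 1, $B-v$ consists of genes of type 1 from $k-1$ distinct chains. If none is in chain $i$, we are done. Otherwise, a gene of chain $i$ is sensitive at $B-v$ or at $B$. Since chain $i$ is deep, all other chains have value 1 on that set. ∎

### 3.2. Comparing two functions

We first describe a minimal set on which two functions with the same table can differ.

**Lemma 3.** *Let $f$ and $h$ be $k$-chain functions, and let $|X|>k$. Suppose that they differ at $X$ and agree on all proper subsets of $X$. Then one of them, restricted to the subsets of $X$, is independent of some gene of $X$.*

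*Proof.* Restrict both representations to $X$, and suppose that both functions depend on every gene of $X$. Then in each representation every gene lies in a chain, every nonempty chain ends in type 1, and some chain has at least two genes. Let $u,v$ be the last two genes, in this order, of such a chain of $f$. For $S\subseteq X$ we have:

(i) If $u\in S$, then $f(S)=f(S-v)$.

(ii) If $u$ has type 1, then $f$ is invariant under exchanging $u$ and $v$.

(iii) If $u$ has type 0 and $u\in S$, then $f(S)=f(S-u-v)$.

Choose $u',v'$ in the same way for $h$. Write $[x]$ and $[xy]$ for the common values of $f$ and $h$ at $X-x$ and $X-x-y$. By (i),
$$[v]=f(X)\ne h(X)=[v'],$$
so $v\ne v'$. If $v\ne u'$ and $v'\ne u$, then (i) for $h$ and for $f$ gives $[v]=[vv']=[v']$, a contradiction. By symmetry we may thus assume $v'=u$. Then $[u]\ne[v]$, so $u$ has type 0 in $f$ by (ii).

Put $w=u'$, and suppose that $w$ has type 1 in $h$. Then $h$ is invariant under exchanging $w$ and $u$. Hence $[u]=[w]$, and so $w\ne v$. It follows that
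$$[u]=[w]=[wv]=[uv]=[v],$$
where the last three equalities use (i) for $f$, the symmetry of $h$, and (iii) for $f$. This is a contradiction.

Therefore $w$ has type 0 in $h$. It is last in its $h$-chain once $u$ is removed, so $h$ is independent of $w$ on the subsets of $X-u$. The same is true of $f$, which equals $h$ there. If $u\in S$, then (iii) gives
$$f(S)=f(S-u-v)=f(S-u-v-w)=f(S-w).$$
Thus $f$ is independent of $w$, contrary to our assumption. ∎

The next proposition shows that any one base can anchor all the experiments of order $k+1$.

**Proposition 4.** *Let $f$ and $h$ be $k$-chain functions with the same table. If there is no base, then $f=h$. If $B$ is a base, and $f$ and $h$ agree on every $(k+1)$-set having at least $k-1$ genes in $B$, then again $f=h$.*

*Proof.* Fix a representation of each function, and suppose that $X$ is a minimal set on which they differ. Then $|X|>k$. By Lemma 3 and symmetry, we may assume that $f$ ignores some $a\in X$ on the subsets of $X$. Then $X-a$ unlocks $a$ in $h$.

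By Lemma 1(b), $X=Y+b+a$, where $Y+b$ is an $h$-transversal and, in $h$, the gene $a$ has type 0 and is ahead of $b$ in a deep chain $i$. In particular $Y+b$ is a base, which proves the first assertion.

Assume now the hypothesis on $B$. Call a set a *context* if it consists of one gene of $h$-type 1 from each $h$-chain other than $i$. Thus $Y$ is a context. By Lemma 2, $B=Y_0+b_0$ for some context $Y_0$ and gene $b_0$.

*Step 1: the position of $a$ in $f$.* The set $Y_0+b$ unlocks $a$ in $h$. The two functions agree on $Y_0+b+a$ and on all its subsets, so $Y_0+b$ also unlocks $a$ in $f$. By Lemma 1(b), $Y_0+b$ is an $f$-transversal. Furthermore, in $f$ the gene $a$ has type 0 and is ahead of some $z\in Y_0+b$ in a deep chain $j$.

*Step 2: for every context $Y'$, the set $Y'+b$ is an $f$-transversal.* The set $Y'$ unlocks $b$ in $h$, and hence in $f$, since the tables agree. By Lemma 1(a), its genes have $f$-type 1 and lie in distinct $f$-chains. The gene $b$ has $f$-type 1 by Step 1 and is sensitive at $Y'+b$. So it cannot share its $f$-chain with a gene of $Y'$.

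*Step 3: a gene ahead of $a$.* Let $y$ be the gene of the $f$-transversal $Y+b$ in $f$-chain $j$. This chain is deep, and $a$ is not sensitive for $f$ at $X$. Hence $y$ is ahead of $a$, and $y\ne z$. Since $b$ belongs to both transversals $Y+b$ and $Y_0+b$, neither $y$ nor $z$ is $b$. Thus $y\in Y$ and $z\in Y_0$.

Let $m\ne i$ be the $h$-chain of $z$, and let $y^*$ be the gene of $Y$ in that chain. Then $Y-y^*+z$ is a context. By Step 2, replacing $y^*$ with $z$ in $Y+b$ gives an $f$-transversal, so $y^*=y$. Hence $y$ and $z$ are genes of type 1 in the same $h$-chain $m$.

*Step 4: $B$ is a transversal of both representations.* Since $f$-chain $j$ is deep, $Y_0+b-z$ unlocks $z$ in $f$, and hence in $h$. As $Y_0+b$ is an $h$-transversal, $h$-chain $m$ is deep. Lemma 2, applied to this chain, shows that $B$ contains a gene of type 1 from $h$-chain $i$. That gene must be $b_0$. In the same way, Lemma 2 applied to $f$-chain $j$ shows that $b_0$ has $f$-type 1 and lies in the $f$-chain of $b$.

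Finally, consider the sets $B+a$ and $B-z+y+a$. By hypothesis, $f=h$ on both. By Steps 3 and 4, $h$ has the same value on the two sets. In $f$, the deep chain $j$ has value 0 on the first set and value 1 on the second, while all other chains have value 1. So $f$ has different values on them, a contradiction. ∎

**Theorem 5.** *Let $N>k\ge1$. A $k$-chain function with an arbitrary unknown gate can be reconstructed in two rounds using at most*
$$\sum_{i=0}^k\binom Ni+k\binom N2$$
*experiments of order at most $k+1$. Every deterministic scheme needs $\sum_{i=0}^k\binom Ni$ experiments in the worst case, whatever their order.*

*Even for the class $\mathcal A$, a deterministic scheme needs $\binom Nk-1$ experiments, order $k$ does not suffice, and a deterministic one-round scheme needs $\binom N{k+1}$ experiments.*

*Proof.* The first round obtains the table. If there is a base $B$, the second round tests all $(k+1)$-sets with at least $k-1$ genes in $B$. Their number is $(N-k)+k\binom{N-k}2\le k\binom N2$. By Proposition 4, exactly one $k$-chain function fits the results.

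For the lower bounds, note that $p_{K,V\setminus K}$ equals 1 only at $K$. If all answers are 0, a scheme must test every $K$ with $|K|\le k$ to separate these functions from the zero function. Within $\mathcal A$, it must test all but one of the $k$-sets. Lastly, for $|K|=k$ and $a\notin K$, the functions $p_{K,V\setminus K}$ and $p_{K,V\setminus(K+a)}$ differ only at $K+a$. This gives the remaining two claims. ∎

## 4. Reconstructing the regulator set

From now on $f$ is known to have at most $n$ regulators, and experiments have order at most $q$, where $k\le n\le N$ and $k<q\le N$. Let $E$ be the optimal worst-case number of experiments for deterministic schemes. Let $E^*$ be the same quantity for randomized schemes that succeed with probability at least $2/3$ on every function.

A family $\mathcal T$ of sets *isolates $K$ in $R$* if $X\cap R=K$ for some $X\in\mathcal T$. It is *isolating* if this holds whenever $K\subseteq R\subseteq V$, $|K|\le k$, and $|R|\le n$. Let $C$ be the least size of an isolating family whose members have size at most $q$.

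For the analysis, fix a reduced representation of $f$ with at most $n$ genes. Let $R$ be its set of genes, and let $L$ be the set of last genes of its nonempty chains. A *witness* for $v$ is a set of size at most $k$ at which $v$ is sensitive. Part (a) below is the standard search for a relevant variable [4].

**Lemma 6.** (a) *Given $A\subset A'$ with $|A'|\le q$ and known outputs $f(A)\ne f(A')$, one can find a gene $v\in A'\setminus A$ and a set $W\subseteq A'$ at which it is sensitive, using $O(\log q)$ experiments.*

(b) *Given such $v$ and $W$, there is a procedure using $O(k^2\log q)$ experiments that either finds a witness for $v$ or fails. It never fails if $v\in L$.*

*Proof.* For (a), test a set halfway between $A$ and $A'$, and continue with the half whose two ends have different outputs.

For (b), repeat the following while $|W|>k$. Split $W-v$ into $k$ nonempty parts whose sizes differ by at most one. With $2k$ experiments, look for a part $Q$ such that $v$ is sensitive at $W\setminus Q$. If there is one, remove it from $W$; otherwise fail. Each removal deletes at least a $1/(2k)$ fraction of $W-v$, so there are $O(k\log q)$ iterations.

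If $v\in L$, then $v$ is the only gene of its chain in $W$. The values of the other chains are decided by their first genes in $W$, and there are at most $k-1$ of these. Some part contains none of them, and that part can be removed. ∎

The next scheme has two rules. The first follows the approach of [7]. The second exploits the chains, so that only the subsets of $L$ have to be isolated.

**Proposition 7.** *Let $\mathcal T$ be a family of sets of size at most $q$. There is a scheme that performs the experiments of $\mathcal T$ and $O(nN/(q-k)+k^2n\log q)$ others, and returns a subset of $R$. If $\mathcal T$ isolates every subset of $L$ in $R$, it returns $R$.*

*Proof.*

*Algorithm:* Perform the experiments of $\mathcal T$. Partition $V$ into $\lceil N/(q-k)\rceil$ groups of size at most $q-k$, and set $R'=\emptyset$. Whenever a gene $v$ is found by Lemma 6(a), add it to $R'$ and try to obtain a witness $Z_v$ by Lemma 6(b). Apply the following rules for as long as possible, and then return $R'$.

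1. Suppose that $X,X'\in\mathcal T$ satisfy $X\cap R'=X'\cap R'$ and $f(X)\ne f(X')$. Test $X\cap X'$. Its output differs from that of one of the two sets, say $X$. Lemma 6(a) finds a gene of $X\setminus X'$, which is outside $R'$.

2. Suppose that $v\in R'$ has a witness $Z_v$ and that a group $P$ is not yet *cleared* for $v$. Put $P'=P\setminus R'$ and test whether $v$ is sensitive at $Z_v\cup P'$. If it is, mark $P$ as cleared for $v$. Otherwise, adding $P'$ changes the output of $Z_v$ or of $Z_v-v$, and Lemma 6(a) finds a gene of $P'$.

*Complexity:* Only sensitive genes enter $R'$, so $R'\subseteq R$. There are at most $n$ additions, each costing $O(k^2\log q)$ experiments. There are at most $n\lceil N/(q-k)\rceil$ clearings, each costing two. All experiments have order at most $q$.

*Correctness:* Suppose that $\mathcal T$ isolates every subset of $L$ in $R$, and consider the final $R'$. Let $K,K'\subseteq L$ have the same intersection with $R'$. The members of $\mathcal T$ that isolate them also have the same intersection with $R'$. Since rule 1 does not apply, $f(K)=f(K')$. On the subsets of $L$, the function $f$ is a copy of the reduced gate and depends on every gene of $L$. Hence $L\subseteq R'$.

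Each $\ell\in L$ has a witness, so every group has been cleared for $\ell$. When a group $P$ was cleared, $\ell$ was sensitive at a set containing $P\setminus R'$, so no gene of $P\setminus R'$ is ahead of $\ell$. Thus the whole chain of $\ell$ lies in $R'$. ∎

For a single chain, the second round of Theorem 5 can be replaced by a cheaper procedure.

**Lemma 8.** *Let $k=1$. Given $R$ and the table of $f$ on $R$, one can reconstruct $f$ using $O(n^2/q+n\log q)$ experiments.*

*Proof.* Assume $R\ne\emptyset$. The chain value is $f(X)\oplus f(\emptyset)$, so the table gives the types. Partition $R$ into $O(n/q+1)$ groups, each of a single type and of size at most $q-1$. We list the genes by a depth-first search with a stack. Whenever the stack is empty, push any unlisted gene.

Let $u$ be on top of the stack. Take a group of the opposite type that is not cleared for $u$, and let $P$ be its unlisted part. Test $P+u$. If the chain value is the type of $u$, then $u$ is ahead of all of $P$, and we clear the group for $u$. Otherwise, Lemma 6(a), applied to $\{u\}\subset P+u$, finds a gene of $P$ ahead of $u$, and we push it. When all groups of the opposite type are cleared for $u$, pop $u$ and list it.

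Each gene on the stack is ahead of those below it, so every gene is pushed exactly once. Each group is cleared at most once for each gene. This gives the bound. Every gene is ahead of all genes of the opposite type listed after it, so the list defines the same function as the true chain. ∎

**Theorem 9.** *For all $k\ge1$, $k\le n\le N$, and $k<q\le N$,*
$$C\le E\le C+O\Big(\frac{nN}{q-k}+k^2n\log q+kn^2\Big),$$
*with an absolute implied constant. For $k=1$ the term $kn^2$ may be omitted.*

*Proof.* Apply Proposition 7 to a smallest isolating family. Once $R$ is known, the results of this family give the table on $R$, because $f(X)=f(X\cap R)$. If $|R|\le k$, we are done. Otherwise, apply the second round of Theorem 5 on the ground set $R$, or Lemma 8 if $k=1$.

For the lower bound, run a scheme on the zero function. Suppose that its experiments fail to isolate some $K$ in some $U$, where $|K|\le k$ and $|U|\le n$. Then $p_{K,U\setminus K}$ gives the same results, so the scheme is incorrect. ∎

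## 5. Using high-order experiments

In this section $k$ is fixed, and implied constants may depend on it. Put
$$M=n+\frac Nq,\qquad \gamma=\min\Big\{1,\frac{n-k+1}{\binom qk}\Big\}.$$

### 5.1. The size of isolating families

A family is *$(k,s)$-cover-free* if, for all disjoint $K,S$ with $|K|=k$ and $|S|\le s$, some member contains $K$ and avoids $S$. The next lemma extends a counting bound given for $k=1$ in [10]. Its second part refines the random choice argument of [1], avoiding the logarithmic loss there.

**Lemma 10.** *Let $\mathcal T$ be a $(k,n-k)$-cover-free family of subsets of $V$ of size at most $q$. Then $|\mathcal T|\ge\gamma\binom Nk$ and $|\mathcal T|=\Omega(\min\{N^k,nM^k\})$.*

*Proof.* In a $(k,s)$-cover-free family, every $k$-set $K$ is a member or lies in at least $s+1$ members. Otherwise we obtain a violating $S$ by choosing a gene outside $K$ from each member containing $K$. Hence
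$$\binom Nk\le\sum_{X\in\mathcal T}\max\Big\{1,\frac1{s+1}\binom{|X|}k\Big\}.\tag{1}$$
Taking $s=n-k$ gives the first bound. Since $n-k+1\ge n/k$, that bound is $\Omega(\min\{N^k,n(N/q)^k\})$.

It remains to prove $|\mathcal T|=\Omega(\min\{N^k,n^{k+1}\})$, and for this we may assume $n\ge k+2$. Let $\sigma=\lfloor(n-k)/2\rfloor=\Theta(n)$. Delete a uniformly random set of $\sigma$ genes, together with all members that meet it. The remaining family is $(k,\sigma)$-cover-free on $N-\sigma\ge\max\{k,N/2\}$ genes.

A member of size $x$ survives with probability at most $e^{-x\sigma/N}$. Since $t^k/k!\le e^t$ for $t\ge0$, we have $\binom xk e^{-x\sigma/N}\le(N/\sigma)^k$. Applying (1) to the remaining family and taking expectations gives
$$\binom{N-\sigma}k\le|\mathcal T|\Big(1+\frac{N^k}{\sigma^{k+1}}\Big),$$
as required. ∎

For the upper bounds we use random sets, the polynomial construction of Kautz and Singleton [11] (see also [10]), and the following theorem of Rödl [12]. For fixed $q>k$, there is a family of $q$-subsets of an $N$-set such that every $k$-set lies in at most one member and all but $o(N^k)$ lie in exactly one.

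**Lemma 11.** (a) *There is a random family of $O(M^k)$ sets of size at most $q$ with the following property. For any $L\subseteq R$ with $|L|\le k$ and $|R|\le n$, it isolates all subsets of $L$ in $R$ with probability at least $2/3$. Moreover, $C=O(\min\{N^k,nM^k\log N\})$.*

(b) *If $M\ge N^\varepsilon$ for a fixed $\varepsilon>0$, then $C=O(\min\{N^k,nM^k\})$.*

(c) *If $k\ge2$, $n$, and $q$ are fixed and $N\to\infty$, then $C\le(\gamma+o(1))\binom Nk$.*

*Proof.* The family of all sets of size at most $k$ is isolating. This gives the bound $O(N^k)$ in (a) and (b), and the case $\gamma=1$ of (c).

(a) Let $p=\min\{(q-k)/(2N),1/(2n)\}$, so that $1/p=O(M)$. Form $X$ by including each gene independently with probability $p$. For $K\subseteq R$ with $|K|\le k$, the event $X\cap R=K$ has probability at least $p^k(1-p)^n\ge p^k/2$. Independently of it, $|X\setminus R|\le q-k$ with probability at least $1/2$, by Markov's inequality.

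Draw $t$ such sets and discard those larger than $q$. The probability that $K$ is not isolated in $R$ is at most $\exp(-tp^k/4)$. A union bound over the at most $2^k$ subsets of $L$ proves the first claim. A union bound over the at most $(2N+1)^n$ pairs $(K,R)$ proves the second.

(b) Let $d=\lceil1/\varepsilon\rceil$, and take a prime $r\in[2kdM,4kdM]$. Then $r^d\ge N$. Assign to the genes distinct polynomials over $\mathbb F_r$ of degree less than $d$, taken from $\lceil N/r\rceil$ cosets of the space of constants. Evaluation at a point divides the genes into $r$ classes, each of size at most $\lceil N/r\rceil\le\lfloor q/k\rfloor$. For each of $kdn$ distinct points, take all unions of at most $k$ classes. This gives $O(nM^k)$ sets of size at most $q$.

Given $K\subseteq R$, there are at most $kn(d-1)$ points at which a gene of $K$ shares a class with another gene of $R$. At any other chosen point, the union of the classes meeting $K$ isolates $K$ in $R$.

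(c) Let $s=n-k$. Take $s+1$ copies of Rödl's family, each under an independent uniformly random permutation of $V$. Together they have at most $(s+1)\binom Nk/\binom qk$ members. Call a $k$-set $K$ *good* if every copy has a member containing $K$, and these $s+1$ members pairwise intersect exactly in $K$.

Each copy covers $K$ with probability $1-o(1)$. Given that it does, the rest of the covering member is a uniformly random $(q-k)$-subset of $V\setminus K$. So $K$ is good with probability $1-o(1)$, and for some choice of the permutations only $o(N^k)$ $k$-sets are not good. Add these sets to the family, together with all sets of size less than $k$. If $K$ is good, then $R\setminus K$ has at most $s$ genes and therefore misses one of the $s+1$ members containing $K$. Hence the family is isolating. ∎

### 5.2. The optimal number of experiments

A deterministic scheme that uses $t$ experiments on the functions of $\mathcal A$ with at most $n$ regulators yields a $(k,n-k)$-cover-free family of size at most $t+1$. To see this, answer 0 to every experiment, stopping after at most $t$ of them. At most one function $p_{K,S}$ with $|K|=k$ and $|S|\le n-k$ is consistent with these answers. If there is one, add $K$ to the family of experiments. Thus Lemma 10 gives lower bounds even for $\mathcal A$.

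**Theorem 12.** *Fix $k\ge2$, $n\ge k$, and $q>k$. As $N\to\infty$,*
$$E=(1+o(1))\min\Big\{1,\frac{n-k+1}{\binom qk}\Big\}\binom Nk .$$
*The same holds if the function is known to belong to $\mathcal A$.*

*Proof.* The lower bound follows from Lemma 10 and the preceding paragraph. The upper bound follows from Lemma 11(c) and Theorem 9, whose additive term is $O(N)$. ∎

In particular, at order $k+1$ the constant increases linearly from $1/(k+1)$ at $n=k$ to $1$ at $n=2k$.

**Theorem 13.** *Fix $k\ge1$. Let $k<n\le N$ and $k<q\le N$, and put $\Delta=nN/q+n\log N$.*

(a) $E^*=\Theta(M^k+\Delta)$.

(b) $E=\Theta(C+\Delta)$.

(c) *If $M\ge N^\varepsilon$ for a fixed $\varepsilon>0$, then $E=\Theta(\min\{N^k,nM^k\}+\Delta)$. Without this assumption the lower bound still holds, and $E=O(\min\{N^k,nM^k\log N\}+\Delta)$.*

*The lower bounds in* (a) *and* (c) *hold even for $\mathcal A$.*

*Proof.* For the upper bound in (a), apply Proposition 7 to the random family of Lemma 11(a). It returns at most $n$ genes, and with probability at least $2/3$ it returns $R$. Obtain the table on the returned set with $O(n^k)$ experiments, and finish as in Theorem 9. For $k\ge2$ the term $kn^2$ is $O(M^k)$.

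For the lower bound in (a), consider a randomized scheme for $\mathcal A$ that uses at most $t$ experiments. We give three bounds on $t$.

*First, $t=\Omega(M^k)$.* Choose $p_{K,S}$ uniformly subject to $|K|=k$ and $|S|=n-k$. A fixed experiment $X$ has output 1 with probability at most
$$\rho=\min\Big\{(q/N)^k,\ 1\Big/\binom nk\Big\}=O(M^{-k}).$$
The first term bounds the probability that $K\subseteq X$. The second is obtained by conditioning on $K\cup S$. Fix the random choices of the scheme so that its average success probability is at least $2/3$. With probability at least $1-t\rho$ it sees only zeros and returns one particular function. That function is the target with probability at most $1/2$. Hence $2/3\le t\rho+1/2$.

*Second, $t=\Omega(n\log N)$.* Fix $k-1$ chains of one gene each. For the last chain, take any sequence of $n'=n-k+1$ of the other $N'=N-k+1$ genes, with alternating types ending in 1. The first gene of such a chain is the only one whose perturbation makes the chain value constant. By induction, different sequences give different functions. Their number is $N'!/(N'-n')!\ge(N')^{n'/2}$. With its random choices fixed, the scheme is correct on at most $2^t$ functions, so $2^t\ge\frac23(N')^{n'/2}$.

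*Third, $t=\Omega(nN/q)$.* For $k\ge2$ this follows from the first bound, so let $k=1$. Fix a set $S$ of $s=\min\{n-1,\lfloor N/2\rfloor\}$ genes, and let $f_0$ be the chain on $S$ with all types 1. For $b\in S$ and $a\notin S$, let $f_{a,b}$ be the chain that lists $S-b$, then $a$, then $b$, where only $a$ has type 0. An experiment $X$ separates $f_{a,b}$ from $f_0$ iff $a\in X$ and $X\cap S=\{b\}$. So it serves at most $q-1$ pairs $(a,b)$. When run on $f_0$, the scheme must serve each pair with probability at least $1/3$. Therefore $t(q-1)\ge s(N-s)/3=\Omega(nN)$. This completes (a).

For (b), we have $E\ge C$ and $E\ge E^*=\Omega(\Delta)$. The upper bound is Theorem 9, since $C\ge\binom n2$ when $k\ge2$. Part (c) follows from these bounds, Lemmas 10 and 11, and the observation preceding Theorem 12. ∎

For a single chain and $q\le n$, the bounds in [8, Propositions 9 and 10] are $O(nN/q+n^2\log q/q)$ and $\Omega(N/q+nN/q^2+n\log N)$. We can now close this gap.

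**Corollary 14.** *For $k=1$ and $2\le q\le n\le N$, both $E$ and $E^*$ are $\Theta(nN/q+n\log N)$.*

*Proof.* Here $C\le N+1=O(nN/q)$ and $M=O(nN/q)$. Apply Theorem 13(a) and (b). ∎

## 6. A biological example

We illustrate Theorem 5 on the model of galactose regulation in [8, section 5]. This is a calculation within the model and uses no new data. Take as the reference condition a medium with glucose and no galactose. The function is then the AND of two chains: (gal4, gal80, gal3, galactose), with types $(0,1,0,1)$, and (mig1, glucose), with types $(1,1)$. Both chains are deep.

On these six variables the first round has 22 experiments. The output is 1 only on the four pairs that combine gal80 or galactose with mig1 or glucose. Thus gal4 and gal3 have no visible effect at order 2. The set $B=\{\text{galactose},\text{glucose}\}$ is a base, and the 16 triples meeting it complete the reconstruction without prior knowledge of the gate. For example, adding gal4 to the perturbation $\{\text{gal80},\text{glucose}\}$ switches the target off, whereas adding gal3 does not.

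## 7. Concluding remarks

In the ranges covered by Theorems 12 and 13(a), and by the tight case of Theorem 13(c), an arbitrary unknown gate is asymptotically no harder than a known AND gate. Allowing a small error probability can help. For fixed $k\ge2$, it saves a factor of order $n$ whenever $M\ge N^\varepsilon$ and $nM^k\le N^k$.

Three questions remain. For $k\le2$ and no bound on the number of regulators, Theorem 5 does not give the leading constant. When $M=N^{o(1)}$, the deterministic optimum is determined up to a constant factor only in terms of $C$, and estimating $C$ there includes the classical problem of the length of superimposed codes [11]. Finally, the last step of our scheme selects the unique function that fits the data, and we have not given an efficient algorithm for this selection.
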